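\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\title{Number variance for infinite systems of repelling L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hambly and Jones computed the number variance of independent symmetric stable processes started from a lattice. We allow arbitrary L\'evy noise and let the particles repel each other, defining the infinite system as a limit of periodic ones. For logarithmic repulsion we find an explicit integral $W$ such that the standard deviation of the count in an interval is $\sqrt W+O(\log(2+W))$. The implied constant is independent of the noise, the strength of the repulsion, the time and the interval. For any continuous non-increasing repulsive force with at most a polynomial singularity and a mild decay condition, the number variance at a fixed positive time is bounded exactly when the noise has a finite mean. Otherwise it is asymptotic to that of the independent system. For symmetric $\alpha$-stable noise with $\alpha<2$ and logarithmic repulsion we prove a functional central limit theorem, whose limit changes form at $\alpha=1$.
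\end{abstract}

\section*{Introduction}

The \emph{number variance} of a translation invariant point process $\mu$ on $\R$ is
\[
V[L]:=\operatorname{Var}\mu(0,L].
\]
At unit intensity it equals $L$ for the Poisson process and grows like $\pi^{-2}\log L$ for the sine process. We say that it \emph{saturates} if it is bounded in $L$. We do not ask for a limit, since even for a randomly shifted lattice $V$ oscillates. Much of the interest in saturation comes from Berry's work on the Riemann zeros \cite{Be}.

Two models of saturation start from equally spaced particles. Johansson \cite{Jo} studied non-colliding Brownian motions. Using their determinantal structure, he found that at a large time $t$ the number variance saturates at about $\pi^{-2}\log t$. Hambly and Jones \cite{HJ} removed the interaction and allowed jumps. For independent symmetric stable processes with exponent $\psi(k)=c|k|^\alpha$ and unit spacing, their main formula is
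\begin{equation}\label{HJ}
V_t[L]=\frac2\pi\int_0^\infty\frac{1-\cos kL}{k^2}\big(1-e^{-2t\psi(k)}\big)\ud k,
\end{equation}
up to a bounded oscillating term supplied in \cite{HJe}. They deduced growth of order $L^{1-\alpha}$ for $\alpha<1$, logarithmic growth for $\alpha=1$, and saturation at a level of order $t^{1/\alpha}$ for $\alpha>1$. They also proved a functional limit theorem for the counting function.

The two settings have largely been studied separately. Independently perturbed lattices go back to G\'acs and Sz\'asz \cite{GS}, and recent fluctuation results are in \cite{JS,Ma}. Dependent perturbations are treated in \cite{DFHL,LK} under assumptions on the displacements themselves. For instance, a finite second moment gives bounded number variance in dimension one, but stable laws with $\alpha<2$ have no second moment. For Dyson's Brownian motion there are mesoscopic central limit theorems \cite{DJ,HL} and a central limit theorem for a tagged particle \cite{OS}. For Brownian Riesz gases there are predictions from fluctuating hydrodynamics \cite{DKM}. We know of no corresponding results when jumps and repulsion act together.

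Here each particle is driven by its own copy of a L\'evy process $Z$, and particles at distance $r$ repel with force $f(r)$. The infinite system is any limit of periodic systems, in the sense of Section~\ref{model}. Let $\psi$ be the real part of the exponent of $Z$. For the logarithmic interaction $f(r)=g/r$, $g\ge0$, formula \eqref{HJ} becomes
\begin{equation}\label{W}
W_t[L]:=\frac2\pi\int_0^\infty\frac{1-\cos kL}{k^2}S_t(k)\ud k,\qquad
S_t(k):=\psi(k)\,\frac{1-e^{-2t(\psi(k)+\pi g|k|)}}{\psi(k)+\pi g|k|},
\end{equation}
with $S_t=0$ where $\psi=0$. Theorem~\ref{main} shows that
\[
\big|V_t[L]^{1/2}-W_t[L]^{1/2}\big|\le C\log(2+W_t[L])
\]
with an absolute constant $C$. Thus $V/W\to1$ in every regime of $Z,g,t,L$ in which $W\to\infty$. For symmetric stable noise with $1<\alpha<2$, any $g>0$ lowers the order of the saturation level from $t^{1/\alpha}$ to $t^{2-\alpha}$.

Theorem~\ref{general} concerns a fixed time and any force satisfying \eqref{adm} below. The number variance saturates if and only if $\E|Z(1)|<\infty$. When it diverges, its leading term does not depend on the force. In particular the threshold and the divergence rates of \cite{HJ} survive the loss of independence, constants included.

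The form of \eqref{W} is what linearised hydrodynamics suggests; compare the Brownian calculation in \cite{DKM}. Our proof uses the classical Burgers equation for the Stieltjes transform \cite{RS,CL}. Following this equation along characteristics to obtain rigidity is the method of \cite{HL}. We follow the linearised flow instead, and close a linear inequality for the amount by which the transform exceeds a threshold. This avoids union bounds and makes the constant absolute. The monotonicity behind Theorem~\ref{general} is a convex version of the comparison principle for gaps used by Tsai \cite{Ts}.

Section 1 defines the systems, proves the two theorems on the number variance and gives examples. Section 2 shows that the counts are asymptotically Gaussian. Section 3 treats the counting function as a process, for stable noise with $\alpha<2$ and logarithmic repulsion.

\section{The repelling particle cases}

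\subsection{The model}\label{model}

Let $Z$ be a real L\'evy process with Gaussian coefficient $\sigma^2$ and L\'evy measure $\nu$, and put
\[
\psi(k):=-\log|\E e^{ikZ(1)}|=\tfrac12\sigma^2k^2+\int(1-\cos ky)\,\nu(\mathrm dy).
\]
A force $f:(0,\infty)\to[0,\infty)$ is \emph{admissible} if it is continuous and non-increasing, and
\begin{equation}\label{adm}
f(r)=O(r^{-\gamma})\ \text{ as } r\to0 \text{ for some }\gamma\in\mathbb N,\qquad \int_1^\infty f(r)r^{-1/2}\ud r<\infty.
\end{equation}
Examples are $f=0$ and $f(r)=gr^{-a}$ with $a>1/2$. We use unit spacing throughout; other spacings follow by scaling.

A configuration of period $N$ is a sequence $(x_j)_{j\in\mathbb Z}$ with $x_{j+N}=x_j+N$. The force on particle $j$ is
\[
b_j(x):=\lim_{R\to\infty}\sum_{l:\,0<|x_l-x_j|<R}\sgn(x_j-x_l)f(|x_j-x_l|).
\]
A \emph{periodic system} is a weak solution, of period $N$, of
\begin{equation}\label{sde}
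X_j(t)=j-\epsilon+Z_j(t)+\int_0^tb_j(X(s))\ud s .
\end{equation}
Here $\epsilon$ is uniform on $[0,1]$, the processes $Z_1,\dots,Z_N$ are independent copies of $Z$, and $Z_{j+N}=Z_j$. We require that the integrals converge absolutely and, unless $f=0$, that the particles are distinct at almost every time. We also require that $(X_j-X_j(0),Z_j)_j$ is independent of $\epsilon$ and invariant in law under $j\mapsto j+1$. Then $\mu_t:=\sum_j\delta_{X_j(t)}$ is translation invariant with unit intensity.

An \emph{infinite system} at time $t$, with noise $Z$ and force $f$, is any limit in law of $\mu_t$ along periodic systems with force $f$, periods tending to infinity, and noises converging in law to $Z$. We write $V_t[L]$ for its number variance. The noises may all equal $Z$ whenever \eqref{sde} is solvable. Our results hold for every such limit, and we do not claim that the limit is unique. For $f=0$ it is the independent system $(j-\epsilon+Z_j(t))_j$ considered in \cite{HJ}.

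When the particles are distinct we may label them in increasing order. Put $d_{j,r}=x_{j+r}-x_j$, so that $|d_{j,r}-r|\le N$, and let $\Av$ denote the average over $j$ in one period. Then
\begin{equation}\label{b}
b_j=\sum_{r\ge1}\big[f(d_{j-r,r})-f(d_{j,r})\big],
\end{equation}
and the series converges absolutely. Repulsion decreases the average of every convex function of a spacing.

\begin{lem}\label{mono}
If $h$ is convex and differentiable on $(0,\infty)$ and $l\ge1$, then
\[
\Av\big[h'(d_{j,l})(b_{j+l}-b_j)\big]\le0.
\]
\end{lem}
\begin{proof}
Insert \eqref{b} and shift the index $j$. The average becomes
\[
\sum_{r\ge1}\Av\big[(h'(d_{j+r,l})-h'(d_{j,l}))(f(d_{j+l,r})-f(d_{j,r}))\big].
\]
Since $d_{j+r,l}-d_{j,l}=d_{j+l,r}-d_{j,r}$, the two factors have opposite signs.
\end{proof}

\begin{prop}
Infinite systems exist for every $Z$ and every admissible $f$. If $Z$ is symmetric $\alpha$-stable with $\alpha<2$ and $f(r)=g/r$ with $g>0$, then \eqref{sde} itself has a unique solution without collisions.
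\end{prop}
\begin{proof}
Every $Z$ is a limit in law of compound Poisson processes with drift and with absolutely continuous jumps. For these, \eqref{sde} is, up to a common translation, the gradient flow of a convex function of the ordered positions between jumps. Lemma~\ref{mono} with $l=1$ and $h(d)=(\delta-d)_+^2$ shows that this flow does not decrease the smallest gap. Almost surely no jump creates a collision. So the periodic systems exist, and they are tight because they have unit intensity.

In the stable case the solution exists uniquely until the smallest gap $\delta$ approaches zero. We have $b=-\nabla U$, where
\[
U=-g\sum_{1\le j<l\le N}\log|\sin(\pi(x_j-x_l)/N)|\ge0.
\]
By \eqref{b},
\[
-\sum_{j=1}^N(x_j-x_0-j)b_j=\sum_{j=1}^N\sum_{r\ge1}(d_{j,r}-r)(f(r)-f(d_{j,r}))\ge g(1-\delta)^2/\delta .
\]
Hence $|\nabla U|^2\ge c_N\delta^{-2}$ for $\delta\le1/2$. By scaling, the noise generator applied to $U$ is $O(\delta^{-\alpha})$. The full generator applied to $U$ is therefore bounded above. As $U\to\infty$ when $\delta\to0$, optional stopping excludes collisions.
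\end{proof}

For Brownian noise and $f(r)=g/r$, equation \eqref{sde} is the circular Dyson model with $\beta=2g$; see \cite{CL}.

\subsection{The logarithmic case}\label{logcase}

In this subsection $C$ denotes an absolute constant, $C_p$ depends only on $p$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

\begin{thm}\label{main}
Let $Z$ be any L\'evy process and let $f(r)=g/r$ with $g\ge0$. For all $t,L>0$, every infinite system satisfies
\begin{equation}\label{mainbd}
\big|V_t[L]^{1/2}-W_t[L]^{1/2}\big|\le C\log\big(2+\min\{gt,W_t[L]\}\big).
\end{equation}
Moreover, for every $p\ge2$,
\begin{equation}\label{mom}
\|\mu_t(0,L]-L\|_p\le C_p\big(1+W_t[L]^{1/2}\big).
\end{equation}
\end{thm}

The proof takes three lemmas, all about a periodic system on a fixed time interval $[0,t]$. Sums over $k$ run over $(2\pi/N)\mathbb Z$. For $z=w+i\eta$ with $\eta>0$ let
\begin{equation}\label{R}
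R_z(x):=\frac\pi N\cot\frac{\pi(x-z)}N=\frac{i\pi}N\Big(1+2\sum_{k>0}e^{ik(z-x)}\Big),
\end{equation}
and define the Stieltjes transform and its fluctuation by
\[
m_s(z):=\sum_{j=1}^NR_z(X_j(s))=\mathrm{p.v.}\!\int\frac{\mu_s(\mathrm dx)}{x-z},\qquad n_s(z):=m_s(z)-i\pi .
\]
The law of $n_s(w+i\eta)$ does not depend on $w$. The integral representation gives
\begin{equation}\label{ward}
|m'|\le\eta^{-1}\im m,\qquad |m''|\le2\eta^{-2}\im m.
\end{equation}
In particular $\eta|m(w+i\eta)|$ and $\eta\im m(w+i\eta)$ are non-decreasing in $\eta$.

Let $P_\eta(x)=\eta/(\pi(x^2+\eta^2))$, with $P_0=\delta_0$. Let $\widetilde Z$ be a further independent copy of $Z$, with expectation $\widetilde\E$. For a smooth periodic function $\varphi=\sum_k\varphi_ke^{ikx}$ put
\[
Q_\tau\varphi(x):=\widetilde\E\,(P_{\pi g\tau}*\varphi)(x+\widetilde Z(\tau)).
\]
Write $M[\varphi]$ for the martingale part of $s\mapsto\sum_{j=1}^NQ_{t-s}\varphi(X_j(s))$, and also for its value at time $t$. Its jumps are bounded by the oscillation of $\varphi$. We write $\langle M\rangle$ for the predictable variation at time $t$, summed over real and imaginary parts. We shall use the Burkholder--Rosenthal inequality: if the jumps of $M$ are bounded by $B$, then
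\begin{equation}\label{ros}
\|M\|_p\le C_p\big(\|\langle M\rangle\|_{p/2}^{1/2}+B\big),\qquad p\ge2 .
\end{equation}

\begin{lem}\label{duh}
With $z_\tau=z+i\pi g\tau-\widetilde Z(\tau)$,
\begin{equation}\label{duhamel}
n_t(z)=\widetilde\E\,n_0(z_t)+M[R_z]+g\int_0^t\widetilde\E\big(n_sn_s'-\tfrac12n_s''\big)(z_{t-s})\ud s .
\end{equation}
For every $\varphi$ we have
\begin{equation}\label{iso}
\E|M[\varphi]|^2=N\sum_kS_t(k)|\varphi_k|^2,
\end{equation}
and there is a deterministic probability measure $\lambda$ on $[0,t]\times\R$ such that
\begin{equation}\label{brk}
\langle M[P_\eta*\varphi]\rangle\le \E|M[\varphi]|^2\int\pi^{-1}\im m_s(w+i\eta)\,\lambda(\mathrm ds,\mathrm dw).
\end{equation}
\end{lem}
\begin{proof}
We have $b_j=g\sum_{l\ne j}R_{x_l}(x_j)$, the sum being over one period. The addition formula for the cotangent reads
\[
(R_z(x)-R_z(y))R_y(x)=-R_z(x)R_z(y)-\pi^2/N^2.
\]
Also $\partial_zR_z=R_z^2+\pi^2/N^2$. Hence $\sum_jb_jR_z(x_j)=-\frac g2(m^2-m')+\text{const}$. Differentiating in $z$ gives
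\[
\sum_{j=1}^Nb_j\,\partial_xR_z(x_j)=i\pi g\,n'+g\big(nn'-\tfrac12n''\big).
\]
Now $Q_\tau R_z=\widetilde\E R_{z_\tau}$. In It\^o's formula for $\sum_jQ_{t-s}R_z(X_j(s))$, the time derivative cancels both the generator of $Z$ and the term $i\pi gn'$. This proves \eqref{duhamel}.

Let $\Gamma\varphi(x)=\sigma^2|\varphi'(x)|^2+\int|\varphi(x+y)-\varphi(x)|^2\nu(\mathrm dy)$. Then
\[
\langle M[\varphi]\rangle=\int_0^t\sum_{j=1}^N\Gamma(Q_{t-s}\varphi)(X_j(s))\ud s .
\]
Since the intensity is one, its mean is $\int_0^t\int_0^N\Gamma(Q_\tau\varphi)(w)\ud w\ud\tau$. The multiplier of $Q_\tau$ has modulus $e^{-\tau(\psi(k)+\pi g|k|)}$, so Parseval's identity gives \eqref{iso}. Jensen's inequality gives $\Gamma(P_\eta*\varphi)\le P_\eta*\Gamma\varphi$. As $P_\eta*\mu_s=\pi^{-1}\im m_s(\cdot+i\eta)$, we obtain \eqref{brk} with $\lambda$ proportional to $\Gamma(Q_{t-s}\varphi)(w)\ud s\ud w$ on $[0,t]\times[0,N]$.
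\end{proof}

Since $0\le S_t\le1$, the non-increasing function
\[
v(\eta):=\frac{2\pi}N\sum_{k>0}S_t(k)e^{-k\eta}
\]
is at most $1/\eta$. The next lemma is the main estimate.

\begin{lem}\label{local}
For $s\le t$, $\eta\ge1/2$ and $p\ge2$,
\[
\|n_s(w+i\eta)\|_p\le C_p\big(v(\eta)^{1/2}+\eta^{-1}\big).
\]
\end{lem}
\begin{proof}
The estimates below are written for the terminal time $t$. They hold at every earlier terminal time, because $S_t$ increases with $t$. Put
\[
\xi_s(z):=\big(|n_s(z)|-\eta^{-1/4}\big)_+,\qquad \mathcal E(\eta):=\sup_{s\le t}\E\,\xi_s(i\eta),\qquad K_q:=\sup_{\eta\ge\eta_0}\eta^q\mathcal E(\eta),
\]
where $q\ge3$ and $\eta_0\ge64$ is an absolute constant chosen below. By \eqref{R}, $|n|\le2\pi/(e^{2\pi\eta/N}-1)$. Thus $\mathcal E(\eta)$ vanishes for large $\eta$, and $K_q<\infty$. We first show that $K_q\le C_q$. In Steps 1--3 we assume $\eta\ge\eta_0$.

\emph{Step 1: the drift.} Suppose that $\xi(z)\ge24$. Then $|m(z)|\ge\xi(z)/2$. By the monotonicity of $\eta|m|$, for $\eta\le u\le\eta\xi(z)/12$ we have $|m(w+iu)|\ge6$, and so $\xi(w+iu)\ge1$. It follows that, in all cases and for $p\ge1$,
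\begin{equation}\label{power}
\xi(z)^p\le C_p\,\xi(z)+C_p\int_\eta^\infty\xi(w+iu)\Big(\frac u\eta\Big)^p\frac{\mathrm du}u .
\end{equation}
In particular $\E\xi_s(z)^2\le CK_q\eta^{-q}$.

Let $z^*=z+\eta^{7/8}$. By \eqref{ward}, $\im m\le e\im m(z)$ on the segment $[z,z^*]$. Taylor's formula on this segment gives
\[
|n'(z)|\le\eta^{-7/8}\big(2\eta^{-1/4}+\xi(z)+\xi(z^*)\big)+C\eta^{-9/8}\im m(z).
\]
We also have $|nn'|\le\eta^{-1/4}|n'|+\eta^{-1}\xi\im m$ and $\im m\le5+\xi$. Therefore
\[
\big|nn'-\tfrac12n''\big|(z)\le C\eta^{-11/8}+C\eta^{-1}\big(\xi(z)+\xi(z)^2+\xi(z^*)\big).
\]
In \eqref{duhamel} substitute $u=\eta+\pi g(t-s)$. This cancels the factor $g$; if $g=0$ the drift is absent. The drift term is thus bounded in modulus by $C\eta^{-3/8}+Y_1$, where $Y_1\ge0$ and, by translation invariance,
\[
\E Y_1\le CK_q\int_\eta^\infty u^{-q-1}\ud u= CK_q\eta^{-q}/q .
\]
The constant here does not depend on $q$.

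\emph{Step 2: the martingale.} The jumps of $M=M[R_z]$ are at most $2/\eta$. We have $R_z=P_{\eta/2}*R_{z-i\eta/2}$, and $\E|M[R_{z-i\eta/2}]|^2=2\pi v(\eta)$ by \eqref{iso}. So \eqref{brk} and the monotonicity of $\eta\im m$ give
\begin{equation}\label{brk2}
\langle M\rangle\le4v(\eta)\int\im m_s(w'+i\eta)\,\lambda(\mathrm ds,\mathrm dw')\le\frac{20+4Y_2}\eta,
\end{equation}
where $Y_2\ge0$ and $\E Y_2\le\mathcal E(\eta)$.

Let $M^*$ be $M$ stopped when its predictable variation, which is continuous, reaches $24/\eta$. By \eqref{ros}, $\|M^*\|_p\le C_p\eta^{-1/2}$. Taking $p=4q$ yields
\[
\E\big(|M^*|-\tfrac12\eta^{-1/4}\big)_+\le C_q\eta^{-q}.
\]
The difference $M-M^*$ vanishes unless $Y_2\ge1$, and
\[
\E|M-M^*|^2=\E(\langle M\rangle-24/\eta)_+\le4\mathcal E(\eta)/\eta.
\]
By the Cauchy--Schwarz and Markov inequalities,
\[
\E|M-M^*|\le2\eta^{-1/2}\mathcal E(\eta)\le\mathcal E(\eta)/4.
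\]

\emph{Step 3: closing the inequality.} The initial configuration has period one, so $|n_0(z_t)|\le Ce^{-2\pi\eta}$. Choose $\eta_0$ so that $Ce^{-2\pi\eta}+C\eta^{-3/8}\le\frac12\eta^{-1/4}$ for $\eta\ge\eta_0$. Then \eqref{duhamel} gives
\[
\xi_t(z)\le\big(|M^*|-\tfrac12\eta^{-1/4}\big)_++|M-M^*|+Y_1 .
\]
Taking expectations and suprema,
\[
K_q\le C_q+\big(\tfrac14+C/q\big)K_q .
\]
Since $K_q$ is finite, $K_q\le 2C_q$ for all $q\ge4C$. Together with \eqref{power}, this proves
\begin{equation}\label{rough}
\|n_s(w+i\eta)\|_p\le C_p\eta^{-a}\qquad\text{for all }p\ge2,\ s\le t,
\end{equation}
with $a=1/4$ and $\eta\ge\eta_0$. The monotonicity of $\eta|m|$ extends it to $\eta\ge1/2$.

\emph{Step 4: improving the exponent.} Assume \eqref{rough} and let $\eta\ge1$. Cauchy's formula on a circle of radius $\eta/2$ gives $\|n'\|_p\le C_p\eta^{-a-1}$ and $\|n''\|_p\le C_p\eta^{-a-2}$. Insert these in \eqref{duhamel}, and bound the martingale by \eqref{ros} and the first inequality of \eqref{brk2}. The result is
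\[
\|n_s(w+i\eta)\|_p\le C_p\big(v(\eta)^{1/2}+\eta^{-1}+\eta^{-2a}\big).
\]
One application raises $a$ from $1/4$ to $1/2$. A second proves the lemma for $\eta\ge1$, and \eqref{rough} covers $1/2\le\eta\le1$.
\end{proof}

From now on, a function on $\R$ appearing inside $M[\,\cdot\,]$ is understood to be periodised.

\begin{lem}\label{approx}
Let $I=(y,y+L]$ with $L\le N$. For $p\ge2$,
\[
\|\mu_t(I)-L-M[P_1*\one_I]\|_p\le C_p\Delta,\qquad
\Delta:=1+\int_1^{1+\pi gt}\min\Big(1,\frac L\eta\Big)v(\eta/2)\ud\eta .
\]
\end{lem}
\begin{proof}
Let $\chi(x)=\one_{x>0}-\frac12-\pi^{-1}\arctan x$. Then
\[
(\one_I-P_1*\one_I)(x)=\chi(x-y)-\chi(x-y-L),\qquad
\Big|\chi(x)-\frac x{\pi(1+x^2)}\Big|\le\frac C{1+x^2}.
\]
Replacing $\one_I$ by $P_1*\one_I$ therefore changes the count by at most $C|m_t(y+i)|+C|m_t(y+L+i)|$. This is bounded in $L^p$ by Lemma~\ref{local}.

Next,
\[
\int P_1*\one_I\ud\mu_t-L=\pi^{-1}\im\int_In_t(w+i)\ud w.
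\]
Substitute \eqref{duhamel}. The initial term is bounded, since on horizontal lines $n_0$ has period one and mean zero. The martingale term is $M[P_1*\one_I]$. The drift integrand is the derivative of $(n^2-n')/2$, so it contributes an increment of this function over a horizontal segment of length $L$, at height $\eta=1+\pi g(t-s)$.

Lemma~\ref{local} and Cauchy's formula give $\|n'\|_p\le C_p\eta^{-3/2}$. They also bound the $L^p$ norm of the increment of $n^2$ by
\[
2\min\big(\|n\|_{2p}^2,\ L\|n\|_{2p}\|n'\|_{2p}\big)\le C_p\min(1,L/\eta)\big(v(\eta/2)+\eta^{-2}\big).
\]
Integrating in $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take periodic systems converging to the given infinite system, and let $I=(0,L]$. Since $\mu_t(w,w+1]\le2\im m_t(w+i)$, Lemma~\ref{local} shows that all moments of $\mu_t(I)$ converge. The functions $\psi$, and hence $S_t$, converge locally uniformly. So the sums over $k$ converge to the corresponding integrals. Put
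\[
\|\varphi\|_S^2:=\frac1{2\pi}\int_\R|\widehat\varphi(k)|^2S_t(k)\ud k,\qquad \widehat\varphi(k):=\int\varphi(x)e^{-ikx}\ud x.
\]
Then $\|\one_I\|_S^2=W_t[L]$, and $\E M[P_\eta*\one_I]^2\to\|P_\eta*\one_I\|_S^2$ by \eqref{iso}. Furthermore
\begin{equation}\label{smooth}
\|\one_I-P_\eta*\one_I\|_S^2\le C\int_0^\infty(1-e^{-k\eta})^2k^{-2}\ud k\le C\eta .
\end{equation}
Thus Lemma~\ref{approx} bounds the left side of \eqref{mainbd} by $C\Delta$, where now $v(\eta)=\int_0^\infty S_t(k)e^{-k\eta}\ud k$.

From $v(\eta)\le1/\eta$ we get $\Delta\le C\log(2+gt)$, and also $\Delta\le3$ if $L\le1$. Let $L>1$. Since
\[
\int_1^\infty\min(1,L/\eta)e^{-k\eta/2}\ud\eta\le C\min\big(k^{-1}e^{-k/2},(L/k)^{1/2}\big),
\]
we have, for any $\delta\in(0,1)$,
\begin{equation}\label{Delta}
\Delta\le C+C\int_{1/L}^1\frac{S_t(k)}k\ud k\le C+C\log\frac1\delta+C\delta\int_{1/L}^\infty\frac{S_t(k)}{k^2}\ud k .
\end{equation}

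We claim that the last integral is at most $CW_t[L]$. Up to absolute factors, $S_t(k)$ equals $\min\{1,t\psi(k),\psi(k)/(\pi gk)\}$, the last entry being omitted if $g=0$. Since $\psi(k)\le2\psi(u)+2\psi(k-u)$, it follows that
\[
S_t(k)\le C\big(S_t(u)+S_t(k-u)\big),\qquad0<u<k.
\]
If $kL\ge1$, then on at least half of the interval $k/4<u<3k/4$ both $1-\cos uL$ and $1-\cos(k-u)L$ exceed an absolute positive constant. Averaging over these $u$ gives
\[
S_t(k)\le\frac Ck\int_{k/4}^{3k/4}(1-\cos uL)S_t(u)\ud u .
\]
Fubini's theorem proves the claim. The choice $\delta=1/(2+W_t[L])$ in \eqref{Delta} now yields \eqref{mainbd}.

Finally, apply \eqref{brk} with $\eta=1/2$ and $\varphi=P_{1/2}*\one_I$. With Lemma~\ref{local} and \eqref{ros}, this gives $\limsup\|M[P_1*\one_I]\|_p\le C_p(1+W_t[L]^{1/2})$. Lemma~\ref{approx} then gives \eqref{mom}.
\end{proof}

\begin{cor}[Stable case, $1<\alpha<2$]
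Let $Z$ be symmetric stable with $\psi(k)=c|k|^\alpha$, $1<\alpha<2$, and let $f(r)=g/r$ with $g>0$. As $t\to\infty$, both $\liminf_{L\to\infty}V_t[L]$ and $\limsup_{L\to\infty}V_t[L]$ are asymptotic to
\[
\kappa_\alpha\,(2\pi gt)^{2-\alpha},\qquad \kappa_\alpha:=\frac{2c\,\Gamma(\alpha-1)}{\pi^2g\,(2-\alpha)} .
\]
\end{cor}
\begin{proof}
By the Riemann--Lebesgue lemma, $W_t[L]\to\frac2\pi\int_0^\infty S_t(k)k^{-2}\ud k$ as $L\to\infty$. As $t\to\infty$,
\begin{equation}\label{Slim}
t^{\alpha-1}S_t(u/t)\to\frac{c}{\pi g}u^{\alpha-1}(1-e^{-2\pi gu}).
\end{equation}
The left side is at most $\min\{2cu^\alpha,cu^{\alpha-1}/(\pi g)\}$, so dominated convergence applies. Now use
\begin{equation}\label{gamma}
\int_0^\infty u^{\alpha-3}(1-e^{-\zeta u})\ud u=\frac{\Gamma(\alpha-1)}{2-\alpha}\zeta^{2-\alpha},\qquad\re\zeta\ge0,
\end{equation}
and Theorem~\ref{main}.
\end{proof}

\begin{cor}[Cauchy case]
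Let $Z$ be symmetric Cauchy with $\psi(k)=c|k|$, let $f(r)=g/r$, and put $T=2(c+\pi g)t$. Then \eqref{mainbd} holds with
\[
W_t[L]=\frac c{c+\pi g}\Big[L\Big(1-\frac2\pi\arctan\frac LT\Big)+\frac T\pi\log\Big(1+\frac{L^2}{T^2}\Big)\Big].
\]
In particular $V_t[L]\sim cL/(c+\pi g)$ when $L\to\infty$ and $L/t\to0$.
\end{cor}
\begin{proof}
Here $S_t(k)=c(1-e^{-T|k|})/(c+\pi g)$, so the integral is a multiple of the Cauchy case of \eqref{HJ}, which is evaluated in \cite{HJ}.
\end{proof}

\begin{rem}
For standard Brownian noise and $g>0$, $W_t[\infty]\sim(\pi^2g)^{-1}\log t$. At $g=1$ this agrees with the level found in \cite{Jo}. In that determinantal case, and for $g=0$, the earlier exact calculations are more precise than \eqref{mainbd}. Theorem~\ref{main} requires neither determinantal structure nor independence.
\end{rem}

\subsection{The case of a general force}

Put $\Lambda(L):=\int_{|y|>1}\min(|y|,L)\,\nu(\mathrm dy)$. This function is bounded if and only if $\E|Z(1)|<\infty$.

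\begin{thm}\label{general}
Let $Z$ be any L\'evy process, let $f$ be admissible and fix $t>0$. Every infinite system has the following properties.
\begin{enumerate}
\item If $\E|Z(1)|<\infty$, then $V_t[L]$ is bounded by a constant independent of $L$ and $f$.
\item If $\E|Z(1)|=\infty$, then $V_t[L]\sim2t\Lambda(L)\to\infty$ as $L\to\infty$.
\end{enumerate}
\end{thm}

\begin{lem}\label{apriori}
Consider a periodic system with $N\ge10$. For $s\le t$, integers $p\ge2$ and all $L>0$,
\[
\text{\rm(a)}\ \ \E\mu_s(0,1]^p\le C,\qquad
\text{\rm(b)}\ \ V_s[L]^{1/2}\le(2t\Lambda(L))^{1/2}+C,
\]
\[
\text{\rm(c)}\ \ \E\int_0^t|b_0(X(s))|\ud s\le C.
\]
The constants depend only on $t$, on $p$, on an upper bound for $\sigma^2+\int\min(1,y^2)\nu(\mathrm dy)$ and, in {\rm(c)} alone, on $f$.
\end{lem}
\begin{proof}
For $1\le L\le N-5$ define
\[
h(d):=\int_L^{L+1}(\ell-d)_+\ud\ell,\qquad \Psi(x):=\frac1N\sum_Ah(\diam A).
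\]
Here $A$ runs over sets of $p$ particles, counted modulo translation by $N$. On $[0,\infty)$ the function $h$ is convex and non-increasing, with $h'(0)=-1$ and $h''=\one_{[L,L+1]}$. Counting sets by their extreme particles, or by the intervals containing them, gives
\begin{equation}\label{Psi}
\Psi=\sum_{r\ge1}\binom{r-1}{p-2}\Av h(d_{j,r}),\qquad
\E\Psi(X(s))=\int_L^{L+1}\E\binom{\mu_s(0,\ell]}p\ud\ell .
\end{equation}
By the first identity and Lemma~\ref{mono}, $D:=-\sum_{j=1}^Nb_j\partial_j\Psi\ge0$.

As a function of $x_1,\dots,x_N$, $\Psi$ is Lipschitz, $C^1$ away from collisions, and invariant under common translations. In each coordinate, $\diam A$ is convex and piecewise linear with slopes in $\{-1,0,1\}$. Since $h'\le0$, we have $\partial_j^2h(\diam A)\le h''(\diam A)$ in the sense of distributions. We claim that
\begin{equation}\label{ito}
\E\Psi(X(s))+\E\int_0^sD\ud u\le\Psi(X(0))+\E\int_0^s(CJ_1+J_2)\ud u,
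\end{equation}
where, with $e_j$ denoting the $j$th unit vector of $\R^N$,
\[
J_1=\frac{\#\{A:|\diam A-L|\le3\}}N,\qquad
J_2=\sum_{j=1}^N\int_{|y|>1}\big(\Psi(x+ye_j)-\Psi(x)\big)\nu(\mathrm dy).
\]
To see this, apply It\^o's formula to a mollification of $\Psi$ of radius at most $1/2$, stopped when $\int|b|\ud u$ reaches a given level. The drift of $Z$ contributes nothing, by translation invariance. The Gaussian part and the compensated jumps of size at most one contribute at most $CJ_1$, by Taylor's formula and the bound on $\partial_j^2$. Remove the mollification by dominated convergence. Then remove the stopping, using $D\ge0$.

We shall also use the following consequence of translation invariance and H\"older's inequality. For any interval $I$ of length at most $6$,
\begin{equation}\label{palm}
\E\Av\mu_s(x_j+I)^{p-1}=\E\sum_{x_j\in(0,1]}\mu_s(x_j+I)^{p-1}\le C\,\E\mu_s(0,1]^p .
\end{equation}

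(a) Take $L=1$. Then $J_1\le\Av\mu[x_j,x_j+4]^{p-1}$. Moving particle $j$ by $y$ increases $N\Psi$ by at most $2\mu[x_j+y-2,x_j+y+2]^{p-1}$. So \eqref{palm} bounds $\E J_1$ and $\E J_2$ by $C\E\mu(0,1]^p$. By \eqref{Psi}, $\E\mu(0,1]^p\le C(1+\E\Psi)$. Gronwall's lemma applied to \eqref{ito} proves (a).

(b) Take $p=2$. Now $\E J_1\le C$ by (a) and \eqref{palm}. The kernel $h(|\cdot|)$ is a mixture of triangular kernels, so it is positive definite. The Cauchy--Schwarz inequality therefore gives
\[
\sum_{j=1}^N\sum_{l\in\mathbb Z}\big[h(|x_j+y-x_l|)-h(|x_j-x_l|)\big]\le0 .
\]
The integrand of $NJ_2$ is this sum without the terms $l\equiv j \pmod N$. For each $j$ those terms add up to at least $h(|y|)-h(0)\ge-\min(|y|,L+1)$. Hence $J_2\le\Lambda(L)+C$.

We have $V_s[\ell]=2\E\binom{\mu_s(0,\ell]}2+\ell-\ell^2$ and $V_0\le1/4$. Thus \eqref{ito} gives
\[
\int_L^{L+1}V_s[\ell]\ud\ell\le2t\Lambda(L)+C.
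\]
The function $V_s^{1/2}$ changes by at most $C$ over a unit interval, by (a) and Minkowski's inequality. It also has period $N$. This proves (b) for all $L$.

(c) Write $f=f_0+f_1$ with $f_1=\min(f,f(1))$, so that $f_0$ vanishes on $[1,\infty)$. Take $p=2$ and $L=1$, and put
\[
G_j:=N\partial_j\Psi=\sum_{l\ne j}\sgn(x_j-x_l)h'(|x_j-x_l|),\qquad \rho_j:=\mu[x_j-3,x_j+3].
\]
The function $\sgn(y)h'(|y|)$ jumps by $-2$ at zero and has derivative $\one_{[1,2]}(|y|)$ elsewhere. So $G_j-G_{j+r}\ge2-d_{j,r}\rho_j$ whenever $d_{j,r}\le1$. By Lemma~\ref{mono}, the contribution of $f_1$ to $D$ is non-negative. Therefore
\[
D\ge\sum_r\Av\big[f_0(d_{j,r})(G_j-G_{j+r})\big]\ge\sum_r\Av f_0(d_{j,r})-C\Av\rho_j^{\gamma+2}.
\]
For the last step, note that $G_j-G_{j+r}\ge1$ if $d_{j,r}\le1/\rho_j$. There are at most $\rho_j$ other non-zero terms, and in each of them $f_0(d_{j,r})\le C\rho_j^\gamma$ and $G_j-G_{j+r}\ge1-\rho_j$. Now \eqref{ito}, \eqref{palm} and (a) give
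\[
\E\int_0^t\sum_r\Av f_0(d_{j,r})\ud s\le C.
\]
By \eqref{b}, this controls the part of $\Av|b_j|$ due to $f_0$.

The part of $b_j$ due to $f_1$ equals
\[
\int_1^\infty\big(\mu(x_j-\ell,x_j)-\mu(x_j,x_j+\ell)\big)\,(-\mathrm df(\ell)).
\]
For $x_j\in(0,1]$ we have
\[
|\mu(x_j,x_j+\ell)-\ell|\le|\mu(0,\ell]-\ell|+\mu(0,1]+\mu(\ell,\ell+1],
\]
and similarly on the left. By (a), (b) and the Cauchy--Schwarz inequality, $\E\Av$ of the modulus of the integrand is at most $C\ell^{1/2}$. Finally $\int_1^\infty\ell^{1/2}(-\mathrm df(\ell))<\infty$ by \eqref{adm}. Since $\E|b_0|=\E\Av|b_j|$, (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
The constants of Lemma~\ref{apriori} stay bounded along a convergent sequence of noises. Along such a sequence the upper limit of the quantities $\Lambda(L)$ exceeds that for $Z$ by at most a constant. By (a) the variances converge, so (b) holds for the infinite system. This proves part 1 and the upper bound in part 2.

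For the lower bound, let $\mu_t^0$ consist of the points $j-\epsilon+Z_j(t)$, with the same noise as in \eqref{sde}. A particle contributes to $\mu_t(I)-\mu_t^0(I)$ only if an endpoint of $I$ lies between its two positions. By translation invariance and (c),
\begin{equation}\label{couple}
\E|\mu_t(I)-\mu_t^0(I)|\le2\,\E\int_0^t|b_0|\ud s\le C\qquad\text{for every bounded interval }I.
\end{equation}
This passes to a joint subsequential limit, in which $\mu_t^0$ is an infinite system with $f=0$.

Let $W$ be \eqref{W} with $g=0$. As $k\to0$ we have $1-e^{-2t\psi(k)}=(2t+o(1))\psi(k)$, while frequencies bounded away from zero contribute $O(1)$ to $W$. The Gaussian part and the small jumps contribute $O(k^2)$ to $\psi$. Also
\[
\frac2\pi\int_0^\infty\frac{(1-\cos kL)(1-\cos ky)}{k^2}\ud k=\min(L,|y|).
\]
Hence $W\sim2t\Lambda(L)$ when $\Lambda$ is unbounded.

Let $H$ and $H^0$ be the centred counts of $\mu_t$ and $\mu_t^0$ in $(0,L]$, and let $B$ be $H^0$ clipped to $[-K,K]$. By \eqref{couple} and \eqref{mom} with $p=4$, for large $L$,
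\[
\|H\|_2\|H^0\|_2\ge\E[HB]\ge\E[H^0B]-CK\ge\|H^0\|_2^2-CW^2K^{-2}-CK .
\]
Take $K=W^{2/3}$. Since $\|H^0\|_2^2\sim W$ by Theorem~\ref{main}, we get $V_t[L]\ge(1-o(1))W$.
\end{proof}

\begin{cor}\label{rates}
Let $Z$ be symmetric stable with $\psi(k)=c|k|^\alpha$, let $f$ be admissible and fix $t>0$. The number variance saturates if $1<\alpha\le2$. Otherwise, as $L\to\infty$,
\[
V_t[L]\sim\begin{cases}\dfrac{4ct\,\Gamma(\alpha)\sin(\pi\alpha/2)}{\pi(1-\alpha)}\,L^{1-\alpha},&0<\alpha<1,\\[2ex]
\dfrac{4ct}\pi\log L,&\alpha=1.\end{cases}
\]
\end{cor}
\begin{proof}
For $\alpha<2$, apply Theorem~\ref{general} with $\nu(\mathrm dy)=c\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2)|y|^{-1-\alpha}\ud y$. For $\alpha=2$ we have $\nu=0$.
\end{proof}

\section{Gaussian limits for the counting function}

For logarithmic repulsion, divergence of $W$ is all that a central limit theorem needs.

\begin{prop}\label{clt}
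Consider a sequence of infinite systems with $f(r)=g/r$, along which $Z$, $g\ge0$ and $t$ may vary. Fix $0=x_0<x_1<\dots<x_d$. Suppose that for some sequences $\ell>0$ and $A\to\infty$,
\[
A^{-2}W_t[\,|x_i-x_j|\ell\,]\to F(|x_i-x_j|)<\infty\qquad\text{for all }i,j.
\]
Then the variables $A^{-1}(\mu_t(0,x_i\ell]-x_i\ell)$ converge jointly to centred Gaussians with covariances
\begin{equation}\label{cov}
\tfrac12\big(F(x_i)+F(x_j)-F(|x_i-x_j|)\big).
\end{equation}
In particular $(\mu_t(0,L]-L)/V_t[L]^{1/2}$ is asymptotically standard normal whenever $W_t[L]\to\infty$.
\end{prop}
\begin{proof}
Fix real numbers $a_i$ and let $\varphi=\sum_ia_i\one_{(0,x_i\ell]}$. By polarisation, $A^{-2}\|\varphi\|_S^2$ tends to the variance $\Sigma$ prescribed by \eqref{cov}. By a diagonal argument we may replace each system by a periodic approximant, close enough that the finitely many sums over $k$ used below can be replaced by their integrals.

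Write $M_\eta=M[P_\eta*\varphi]$. By Lemma~\ref{approx} and the bound on $\Delta$, the centred statistic $\int\varphi\ud\mu_t-\int\varphi\ud x$ differs from $M_1$ by $O(\log A)$ in $L^2$. By \eqref{iso} and \eqref{smooth}, $\|M_1-M_{1+A}\|_2=O(A^{1/2})$, and both $\E M_1^2$ and $\E M_{1+A}^2$ equal $(\Sigma+o(1))A^2$.

Apply \eqref{brk} to $P_A*(P_1*\varphi)$. With Lemma~\ref{local} it gives
\[
\E\big(\langle M_{1+A}\rangle-\E M_1^2\big)_+\le CA^{-1/2}\,\E M_1^2=o(A^2).
\]
The difference inside the brackets also has mean $o(A^2)$. Hence $A^{-2}\langle M_{1+A}\rangle\to\Sigma$ in $L^1$. The jumps of $M_{1+A}/A$ are at most $\sum_i|a_i|/A$, which tends to zero. Under these two conditions the martingale central limit theorem \cite{He} gives $M_{1+A}/A\Rightarrow\mathcal N(0,\Sigma)$. The Cram\'er--Wold device completes the proof.
\end{proof}

At a fixed time the force can be general.

\begin{prop}
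Let $f$ be admissible, let $\E|Z(1)|=\infty$ and fix $t>0$. Then $(\mu_t(0,L]-L)/V_t[L]^{1/2}$ is asymptotically standard normal as $L\to\infty$. If $Z$ is symmetric $\alpha$-stable with $\alpha<1$, the finite dimensional distributions of
\[
x\mapsto(\mu_t(0,xL]-xL)/V_t[L]^{1/2}
\]
converge to those of fractional Brownian motion with Hurst parameter $(1-\alpha)/2$.
\end{prop}
\begin{proof}
For $f=0$, apply Proposition~\ref{clt}. In the stable case $F(x)=x^{1-\alpha}$ by Corollary~\ref{rates}. The coupling \eqref{couple} and Theorem~\ref{general} transfer both conclusions to any admissible $f$.
\end{proof}

\section{The fluctuation process for stable noise}

In this section $Z$ is symmetric stable with $\psi(k)=c|k|^\alpha$, $0<\alpha<2$, and $f(r)=g/r$ with $g>0$. For each $t$ choose any infinite system, and set
\[
\ell=t^{1/\min(\alpha,1)},\qquad\theta=\min(1,2-\alpha),\qquad
Y_t(x):=\frac{\mu_t(0,x\ell]-x\ell}{\ell^{\theta/2}} .
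\]

\subsection{The limiting covariance}

Let $F_{\alpha,c}(x)$ be the right side of \eqref{HJ} with $t=1$ and $L=x$. This is the variance function of the limit process in \cite{HJ}.

\begin{lem}\label{Flem}
We have $W_t[L]\le CL^\theta$ for all $t$ and $L$, with $C=C(\alpha,c,g)$. As $t\to\infty$, $\ell^{-\theta}W_t[x\ell]$ converges to
\[
F(x)=\begin{cases}
F_{\alpha,c}(x),&\alpha<1,\\[1ex]
\dfrac c{c+\pi g}\,F_{1,c+\pi g}(x),&\alpha=1,\\[2ex]
\kappa_\alpha\re\big[(2\pi g)^{2-\alpha}+(ix)^{2-\alpha}-(2\pi g+ix)^{2-\alpha}\big],&\alpha>1.
\end{cases}
\]
\end{lem}
\begin{proof}
Since $S_t(k)\le\min\{1,ck^{\alpha-1}/(\pi g)\}\le Ck^{1-\theta}$, the bound follows by scaling. The same estimate justifies dominated convergence in
\[
\ell^{-\theta}W_t[x\ell]=\frac2\pi\int_0^\infty\frac{1-\cos ux}{u^2}\,\ell^{1-\theta}S_t(u/\ell)\ud u .
\]
For $\alpha<1$ we have $S_t(u/\ell)\to1-e^{-2cu^\alpha}$. For $\alpha=1$ we have $S_t(u/\ell)=c(1-e^{-2(c+\pi g)u})/(c+\pi g)$. For $\alpha>1$ use \eqref{Slim}, and then \eqref{gamma} with $\zeta=2\pi g$, $ix$ and $2\pi g+ix$.
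\end{proof}

\subsection{A functional limit}

Let $G$ be the continuous centred Gaussian process with covariance \eqref{cov}, with $F$ as in Lemma~\ref{Flem}. Let $\widehat Y_t$ be the linear interpolation of $Y_t$ between the points of $\ell^{-1}\mathbb Z$.

\begin{thm}
For symmetric $\alpha$-stable noise with $0<\alpha<2$ and force $g/r$ with $g>0$, we have $\widehat Y_t\Rightarrow G$ in $C[0,1]$ as $t\to\infty$. Moreover $\sup_{[0,1]}|Y_t-\widehat Y_t|\to0$ in probability.
\end{thm}
\begin{proof}
By \eqref{mom} and Lemma~\ref{Flem}, $\|\mu_t(I)-|I|\|_p\le C|I|^{\theta/2}$ for intervals with $|I|\ge1$, where $C$ is independent of $t$. Fix $p>2/\theta$. Then
\[
\Big\|\sup_{[0,1]}|Y_t-\widehat Y_t|\Big\|_p\le\ell^{-\theta/2}\Big\|\max_{0\le j\le\ell}\mu_t(j,j+1]\Big\|_p\le C\ell^{1/p-\theta/2}\to0 .
\]
Together with Proposition~\ref{clt} and Lemma~\ref{Flem}, this gives convergence of the finite dimensional distributions of $\widehat Y_t$.

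The same moment bound gives $\|\widehat Y_t(x)-\widehat Y_t(y)\|_p\le C|x-y|^{\theta/2}$ for grid points $x,y$. By linearity between grid points it holds for all $x,y$. Since $p\theta/2>1$ and $\widehat Y_t(0)=0$, Kolmogorov's criterion gives tightness.
\end{proof}

\subsection{The three regimes of the limiting process}

For $\alpha<1$ the limit is the process of Hambly and Jones, so logarithmic repulsion leaves no trace at this scale. For $\alpha=1$ jumps and repulsion act on the same scale. The limit is their Cauchy-case process with $c$ replaced by $c+\pi g$, multiplied by $(c/(c+\pi g))^{1/2}$.

For $1<\alpha<2$ the jumps create the fluctuations and the repulsion relaxes them. The formula in Lemma~\ref{Flem} gives
\[
F(x)\sim\kappa_\alpha\cos\Big(\frac{\pi(2-\alpha)}2\Big)x^{2-\alpha}\quad(x\to0),\qquad
F(x)\to\kappa_\alpha(2\pi g)^{2-\alpha}\quad(x\to\infty).
\]
So the variance of $G$ saturates. At small scales, $\delta^{-(2-\alpha)/2}G(\delta\,\cdot)$ converges in finite dimensional distributions, as $\delta\to0$, to a multiple of fractional Brownian motion with Hurst parameter $1-\alpha/2$. The processes of \cite{HJ} are all Brownian at small scales, so these limits lie outside their family.

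\end{document}
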